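\documentclass[11pt,aps,pra,onecolumn,tightenlines,notitlepage,fleqn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\id}{\mathbbm{1}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\avg}{\operatorname{Avg}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\groupU}{\operatorname{U}}
\newcommand{\ui}{\mathrm{i}}
\newcommand{\ue}{\mathrm{e}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tU}{\tilde{U}}
\newcommand{\tR}{\tilde{R}}
\newcommand{\ts}{\tilde{\sigma}}
\newcommand{\full}{\mathrm{full}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Cost concentration and gradient vanishing in quantum circuits:\\ A proof by one change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For polynomial-size quantum circuits with independent Haar-random gates, the cost function concentrates exponentially if and only if its Riemannian gradient vanishes exponentially. This was shown in \emph{Miao and Barthel, arXiv:2402.07883 (2024)}. The core of the result is that, for a single gate, the gradient variance is twice the cost variance, and it was obtained by evaluating both variances with the second-moment Weingarten formula. We give a proof that evaluates neither. After one change of variables, a randomly chosen gradient component becomes the difference of two uncorrelated copies of the cost, which explains the factor two. The only property of the Haar measure that enters is its invariance. The bounds for the whole circuit then reduce to an inequality between zeros and ones. The proof is self-contained, holds for all gate dimensions, and gives the original constants.
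\end{abstract}

\maketitle

\section{Introduction}
Variational quantum algorithms tune the gates of a quantum circuit in order to minimize a measured expectation value \cite{Cerezo2021}. Each estimate of this cost function carries shot noise, so the optimization makes progress only where the cost varies enough to be resolved. For many circuit families, typical gradients are exponentially small in the number $n$ of qudits, and one speaks of a \emph{barren plateau} \cite{McClean2018}. It is then important to know whether the values of the cost are equally hard to tell apart.

For circuits parametrized by rotation angles, Arrasmith \emph{et al.}\ showed that they are \cite{Arrasmith2022}. They bounded cost differences by integrating gradients along paths, and they bounded gradients by cost differences through the parameter-shift rule \cite{Li2017,Mitarai2018,Schuld2019}. Related inequalities have been obtained from Fourier series \cite{Napp2022} and, for photonic circuits, from the Efron--Stein and Poincar\'e inequalities \cite{Makarovskiy2026}. Letcher \emph{et al.}\ found exact relations for a class of circuits made of Clifford gates and Pauli rotations \cite{Letcher2023}.

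One can also dispense with angles and regard the $K$ variable gates as a point of the Riemannian manifold
\begin{equation}\label{eq:M}
	\M=\groupU(N_1)\times\dots\times\groupU(N_K).
\end{equation}
In this setting, Miao and Barthel proved an exact proportionality between the single-gate variances of cost and gradient, and they deduced two-sided bounds for the total variances \cite{Miao2024}. Theirs is the only proof of these statements that we know of in the literature. It computes the two single-gate variances in closed form using Weingarten calculus \cite{Collins2006} and compares the outcomes. It then treats the total variance through a tensor-network factorization, covariance matrices, and an induction over the gates.

In this note, we prove the same two theorems by a shorter route. The single-gate relation turns out to be an instance of the fact that the difference of two uncorrelated, identically distributed random variables has twice the variance of either. The individual tools are known, and we credit them where they appear. The new point is that averaging the parameter-shift rule over a complete set of involutions makes the two cost values uncorrelated, so that the rule yields an equality of variances.

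\section{Cost function, Riemannian gradient, and involutions}\label{sec:setup}
We adopt the setting of Ref.~\cite{Miao2024}. A circuit $\mathcal{U}$ consists of arbitrary fixed gates and of variable gates $U_i\in\groupU(N_i)$, each occurring once. For an initial state $\rho_0$ and an observable $O$, the cost is
\begin{equation}\label{eq:cost}
	E(U_1,\dotsc,U_K)=\Tr\big(\mathcal{U}\rho_0\,\mathcal{U}^\dag O\big).
\end{equation}
Single out one gate $U\in\groupU(N)$ and hold the others fixed. The Hilbert space factorizes as $\CC^N\otimes\CC^M$, and we write $\tilde{A}:=A\otimes\id_M$ for any operator $A$ on $\CC^N$. Absorbing the earlier gates into the state and the later gates into the observable gives
\begin{equation}\label{eq:costXY}
	E(U)=\Tr\big(Y\tU X\tU^\dag\big)
\end{equation}
with Hermitian $X$ and $Y$ that do not depend on $U$. The Riemannian gradient for the metric $\operatorname{Re}\Tr(A^\dag B)$ is
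\begin{equation}\label{eq:grad}
	g(U)=\Tr_M\big(Y\tU X-\tU X\tU^\dag Y\tU\big)=U\,\Tr_M\big[\tU^\dag Y\tU,\,X\big],
\end{equation}
where $\Tr_M$ is the partial trace over $\CC^M$. For our purposes, Eq.~\eqref{eq:grad} can be taken as the definition of $g$.

We will probe the gradient with \emph{involutions}, meaning operators $\sigma=\sigma^\dag=\sigma^{-1}$ on $\CC^N$. For every $N$, there is a set of $N^2$ involutions whose uniform average $\avg_\sigma$ obeys
\begin{subequations}\label{eq:avg}
\begin{align}
	\label{eq:Parseval}
	&\avg_\sigma|\Tr(\sigma A)|^2=\tfrac{1}{N}\Tr(A^\dag A)\quad\text{and}\\
	\label{eq:twirl}
	&\avg_\sigma\,\sigma A\sigma=\tfrac{1}{N}\Tr(A)\,\id_N
\end{align}
\end{subequations}
for all operators $A$ on $\CC^N$. These are the usual Parseval and depolarization formulas for an orthogonal basis of unitaries. For gates on qubits, one can take the Pauli strings. Appx.~\ref{appx:avg} gives an explicit choice for general $N$ and verifies both formulas.

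\section{Single-gate variances}\label{sec:single}
Let $\avg_U$ denote the average over $\groupU(N)$ with the Haar probability measure. Since $g(-U)=-g(U)$, the gradient has mean zero. With the normalization of Ref.~\cite{Miao2024}, the variances to be compared are
\begin{equation}\label{eq:varDef}
	\var_U E:=\avg_U E^2-(\avg_U E)^2\quad\text{and}\quad
	\var_U g:=\avg_U\tfrac{1}{N}\Tr(g^\dag g).
\end{equation}

The idea of the proof is as follows. The gradient component along an involution $\sigma$ is the difference of the costs at the two points $U\ue^{\pm\ui\pi\sigma/4}$. By Haar invariance, we may move these points to $U\sigma$ and $U$, up to an irrelevant phase. A random $\sigma$ erases the input of the gate, so $E(U\sigma)$ is uncorrelated with $E(U)$. Appx.~\ref{appx:single} carries out these three steps.

\begin{theorem}[Single-gate variance identity \cite{Miao2024}]\label{thm:single}
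For every gate $U_i$, with gradient $g_i$, and for all fixed values of the other gates,
\begin{equation}\label{eq:single}
	\var_{U_i}E=\tfrac{1}{2}\var_{U_i}g_i.
\end{equation}
\end{theorem}

Averaging Eq.~\eqref{eq:single} over the other gates assigns one number to each gate,
\begin{equation}\label{eq:Vi}
	V_i:=\avg_{\{U_{j\neq i}\}}\var_{U_i}E
	\stackrel{\eqref{eq:single}}{=}\tfrac{1}{2}\avg_{\{U_{j\neq i}\}}\var_{U_i}g_i.
\end{equation}

\section{Total variances}\label{sec:total}
Now let all variable gates be independent and Haar distributed. The symbols $\avg$ and $\var$ without subscript refer to this product measure on $\M$. Again following Ref.~\cite{Miao2024}, the variance of the full gradient $g_\full=g_1\oplus\dots\oplus g_K$ is
\begin{equation}\label{eq:varFull}
	\var g_\full:=\frac{1}{K}\sum_{i=1}^K\avg\frac{1}{N_i}\Tr(g_i^\dag g_i).
\end{equation}
Averages over different gates are commuting projections. As shown in Appx.~\ref{appx:total}, this observation and Theorem~\ref{thm:single} give the main result.

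\begin{theorem}[Cost concentration is equivalent to gradient vanishing \cite{Miao2024}]\label{thm:total}
For every $j=1,\dotsc,K$,
\begin{subequations}\label{eq:total}
\begin{align}
	\label{eq:total-a}
	&V_j\leq\var E\leq\sum_{i=1}^K V_i\quad\text{and}\\
	\label{eq:total-b}
	&V_j\leq\frac{K}{2}\var g_\full=\sum_{i=1}^K V_i.
\end{align}
\end{subequations}
Consequently, for circuits on $n$ qudits with $K=\operatorname{poly}n$, if one of the three quantities $\max_i V_i$, $\var E$, and $\var g_\full$ decays exponentially in $n$, then so do the other two.
\end{theorem}

\section{Analytical verification}\label{sec:examples}
A single qubit shows the mechanism. Let $X=|0\ket\bra 0|$ and $Y=\sigma^z$. Then $E(U)=z$ is the third component of a uniformly distributed Bloch vector, with mean zero and variance $1/3$. Equation~\eqref{eq:grad} gives $\frac{1}{2}\Tr(g^\dag g)=1-z^2$, whose mean is $2/3$, as Theorem~\ref{thm:single} requires. The cost $E(U\sigma)$ equals $z$ for $\sigma=\id,\sigma^z$ and $-z$ for $\sigma=\sigma^x,\sigma^y$. Thus $E(U\sigma)$ and $E(U)$ are uncorrelated, although they are not independent.

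Next, take $K$ such qubits with one gate each, so that $z_1,\dotsc,z_K$ are independent. The observable $O=\sum_i\sigma^z_i$ gives $E=\sum_i z_i$, with $V_i=1/3$ and $\var E=K/3$. The observable $O=\prod_i\sigma^z_i$ gives $E=\prod_i z_i$, with $V_i=\var E=3^{-K}$. Both bounds in Eq.~\eqref{eq:total-a} are therefore attained for every $K$, and their constants cannot be improved without further assumptions.

\section{Discussion}
The argument differs from that of Ref.~\cite{Miao2024} in three respects. (a) No Haar moment is evaluated. The Weingarten formulas, the representation theory behind them, and the diagrammatic expansions of $\avg_U E^2$ and $\avg_U\Tr(g^\dag g)$ are replaced by one substitution and the expansion of one square. (b) The factor two, which originally emerged from comparing two four-term expressions, is visibly independent of $N$, $X$, and $Y$. (c) Both bounds on the total cost variance follow from a single scalar inequality, with no factorization of the cost and no induction. The original calculation does provide something that ours does not, namely a closed formula for the single-gate variance in terms of $X$ and $Y$. That formula is not part of either theorem.

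The closest precursor of our single-gate argument is Lemma~2 of Arrasmith \emph{et al.}\ \cite{Arrasmith2022}. There, the parameter-shift rule and a translation of the angles turn a partial derivative into a cost difference. This gives one direction of their equivalence, and the other needs a separate estimate with polynomial losses. When a gate ranges over all of $\groupU(N)$, a complete set of involutions is available as generators, and Eq.~\eqref{eq:twirl} gives both directions at once.

Textbook harmonic analysis suggests another route to Theorem~\ref{thm:single}, which is to show that $E-\avg_U E$ is an eigenfunction of the Laplacian on $\groupU(N)$. That route does not require the operator basis to consist of involutions. It does, however, use the same formulas \eqref{eq:avg} or an equivalent Casimir computation, along with second derivatives and integration by parts on the group. Starting from Eq.~\eqref{eq:grad}, the proof given here involves no differentiation.

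\appendix

\section{Proof of the averaging formulas \eqref{eq:avg}}\label{appx:avg}
The following matrices are, up to normalization, the phase-space point operators of the discrete Wigner function; see Ref.~\cite{Miquel2002} and the earlier work cited there.
\begin{proof}
Let $a,b,x,y$ range over $\{0,\dotsc,N-1\}$, and read Kronecker deltas modulo $N$. For each pair $(a,b)$, define a matrix $\sigma$ by
\begin{equation}
	\sigma_{xy}:=\delta_{x+y,a}\,\ue^{\ui\pi b(2x-a)/N}.
\end{equation}
It is unitary, being a permutation matrix with phases. It is Hermitian, because its nonzero entries satisfy $\sigma_{xy}\sigma_{yx}=\ue^{2\pi\ui b(x+y-a)/N}=1$. Summing first over $b$ and then over $a$, we get
\begin{equation}
	\avg_\sigma\,\sigma_{xy}\sigma^*_{x'y'}
	=\frac{1}{N^2}\sum_{a,b}\delta_{x+y,a}\,\delta_{x'+y',a}\,\ue^{2\pi\ui b(x-x')/N}
	=\frac{1}{N}\,\delta_{x,x'}\delta_{y,y'}.
\end{equation}
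Multiplying by $A_{yx}A^*_{y'x'}$ and summing over all four indices gives Eq.~\eqref{eq:Parseval}. Multiplying by $A_{yy'}$ and summing over $y$ and $y'$ gives Eq.~\eqref{eq:twirl}.
\end{proof}

\section{Proof of Theorem~\ref{thm:single}}\label{appx:single}
\begin{proof}
\textbf{(a)} For an involution $\sigma$, the operator $R:=(\id+\ui\sigma)/\sqrt{2}$ is unitary. Multiplying out shows that $R^2=\ui\sigma$ and $\tR X\tR^\dag-\tR^\dag X\tR=\ui[\ts,X]$. By cyclicity of the trace, we obtain the parameter-shift rule \cite{Li2017,Mitarai2018,Schuld2019},
\begin{equation}\label{eq:shift}
	-\ui\Tr(\sigma U^\dag g)
	\stackrel{\eqref{eq:grad}}{=}\Tr\big(\tU^\dag Y\tU\;\ui[\ts,X]\big)
	\stackrel{\eqref{eq:costXY}}{=}E(UR)-E(UR^\dag).
\end{equation}

\textbf{(b)} Apply Eq.~\eqref{eq:Parseval} to $A=U^\dag g$. Then, for each fixed $\sigma$, substitute $U\to UR$, which preserves the Haar measure. Since $E$ is real and $E(UR^2)=E(\ui U\sigma)=E(U\sigma)$,
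\begin{equation}\label{eq:difference}
	\var_U g
	\stackrel{\eqref{eq:shift}}{=}\avg_\sigma\avg_U\big[E(UR)-E(UR^\dag)\big]^2
	=\avg_\sigma\avg_U\big[E(U\sigma)-E(U)\big]^2.
\end{equation}

\textbf{(c)} By Eq.~\eqref{eq:twirl} and linearity, $\avg_\sigma\ts X\ts$ has the form $\id_N\otimes B$ and hence commutes with $\tU$. Therefore $c:=\avg_\sigma E(U\sigma)$ does not depend on $U$. By Haar invariance, $E(U\sigma)$ has the same distribution as $E(U)$ for each $\sigma$, and in particular $c=\avg_U E$. Expanding the last square in Eq.~\eqref{eq:difference} now gives
\[
	\var_U g=2\avg_U E^2-2c\,\avg_U E=2\var_U E.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:total}}\label{appx:total}
The upper bound in Eq.~\eqref{eq:total-a} is the Efron--Stein inequality \cite{Efron1981,Steele1986}. Part (a) below is the classical argument through Hoeffding's decomposition \cite{Hoeffding1948}, given in full, and it yields the lower bound at the same time.
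\begin{proof}
\textbf{(a)} Consider the real square-integrable functions on $\M$ with inner product $\bra f,h\ket=\avg(fh)$. The map $P_i:=\avg_{U_i}$ is the orthogonal projection onto the functions that do not depend on $U_i$. These projections commute, and their product is $\avg$. Hence
\begin{equation}\label{eq:forms}
	V_i=\|E\|^2-\|P_iE\|^2\quad\text{and}\quad
	\var E=\|E\|^2-\|P_1\dotsb P_KE\|^2.
\end{equation}
Expanding $E=\prod_i[P_i+(1-P_i)]\,E$ writes $E$ as a sum of mutually orthogonal components $E_p$, labeled by $p\in\{0,1\}^K$, with $P_iE_p=p_iE_p$. For each such $p$,
\begin{equation}\label{eq:bits}
	1-p_j\;\leq\;1-p_1\dotsb p_K\;\leq\;\sum_{i=1}^K(1-p_i),
\end{equation}
because the middle term equals $\max_i(1-p_i)$. Multiply by $\|E_p\|^2$ and sum over $p$. By Eq.~\eqref{eq:forms}, the result is Eq.~\eqref{eq:total-a}.

\textbf{(b)} By Eq.~\eqref{eq:Vi}, the $i$th term of the sum in Eq.~\eqref{eq:varFull} is $2V_i\geq 0$, which gives Eq.~\eqref{eq:total-b}. Finally, Eqs.~\eqref{eq:total} place both $\var E$ and $\frac{K}{2}\var g_\full$ between $\max_iV_i$ and $K\max_iV_i$. For $K=\operatorname{poly}n$, the three quantities in the theorem thus agree up to polynomial factors, and exponential decay of one implies exponential decay of all.
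\end{proof}

\end{document}
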